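# The Distance-Query Complexity of Estimating Optimal Transport between Clusterable Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When samples are cheap, computation limits the accuracy of an optimal transport estimate. We determine this limit for algorithms that see their samples through pairwise distances, as the plug-in, Sinkhorn and $k$-means++ estimators do. Let $\mu$ and $\nu$ live in the unit ball of a Euclidean space of arbitrary dimension, with supports covered by $O(r^{-a})$ and $O(r^{-b})$ balls of radius $r$, where $2\le a\le b$. In the worst case, estimating $W_2^2(\mu,\nu)$ within $\epsilon$ takes $\epsilon^{-a+o(1)}$ samples but $\epsilon^{-(2a-a^2/b)+o(1)}$ queries. A recursive quantization algorithm attains both bounds, in time almost linear in the query bound. The lower bound is unconditional and uses an ambient dimension polynomial in $1/\epsilon$. In this model, the simpler measure alone determines the statistical cost, while the computational cost depends on both measures.

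---

Optimal transport (OT) distances are usually estimated by drawing samples and solving a discrete problem. Beugnot et al. [2021] pointed out that the second step is often the binding one, because a generator or a large dataset supplies more points than a solver can process. They proposed to oversample, quantize, and solve a smaller problem, and they showed that this pays off on clusterable distributions. Their work raises a basic question: *how much computation does a given accuracy require, as a function of how clusterable the two measures are?*

Suppose that the supports can be covered by about $r^{-a}$ and $r^{-b}$ balls of radius $r$, with $2\le a\le b$. Two facts frame the problem:

- *Samples.* The plug-in estimator of $W_2^2$ reaches accuracy $\epsilon$ with about $n=\epsilon^{-a}$ samples. Only the simpler measure matters, a property called lower complexity adaptation [Hundrieser et al., 2022].
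- *Computation.* The cost matrix has $n^2$ entries. Quantizing at resolution $\epsilon$ does not improve this worst case, since it may leave about $n$ anchors on each side.

We show that the right amount of work is $n^{2-a/b}$ distance evaluations. For $b=a$, estimation costs about as much as drawing the samples. For $b=2a$ it costs $n^{3/2}$. When nothing is assumed about the second measure, no distance-based method improves polynomially on filling in the whole matrix, even if only the value of the distance is wanted.

**Related work.** Weed and Bach [2019] bound the convergence of empirical measures through covering numbers. Hundrieser et al. [2022] show that, for the transport cost, it is enough to control one support. Faster rates hold in fixed ambient dimension [Chizat et al., 2020; Manole and Niles-Weed, 2021]. Niles-Weed and Rigollet [2019] give statistical-query evidence for a different computational gap, caused by a hidden subspace.

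For the class above, the best previous exponent we know of is $2a$. It comes from running almost-linear minimum-cost flow [Chen et al., 2022] on the plug-in problem. Faster methods need more structure, such as low ambient dimension [Altschuler et al., 2018] or Hölder densities on a cube [Jacobs and Phillips, 2026].

The closest lower bound is due to Azarmehr et al. [2025], building on Behnezhad et al. [2024]. They prove that estimating OT on $n$ points of a *general metric space* within a small constant needs nearly $n^2$ queries, complementing the algorithm of Beretta and Rubinstein [2024]. That statement does not cover Euclidean or clusterable inputs. Our proof does not use it. We allow polynomially small errors, which permits a short construction that embeds with the required covering numbers. Rohatgi [2019] proves conditional hardness for exact values and for finding approximate matchings.

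Several of our tools are borrowed:

- The network follows butterfly factorizations [Candès et al., 2009] and the sparse-grid combination formula [Griebel et al., 1992]. Auricchio et al. [2018] use a different layered network for OT on grids.
- Random-radius clustering goes back to Bartal [1996].
- Hiding information in induced matchings [Ruzsa and Szemerédi, 1978] is a technique from streaming lower bounds [Goel et al., 2012; Assadi and Sundaresan, 2023].
- Circuit simulation with geometric capacities follows Goldschlager et al. [1982], and digit-by-digit routing follows Valiant and Brebner [1981].

**Contributions.** For $2\le a\le b$ and unrestricted ambient dimension, we prove the following.

- **Algorithm.** Alternating subsampling with quantization estimates $W_2^2$ from $\tilde O(\epsilon^{-(2a-a^2/b)})$ distances (§1, §2).
- **Optimality.** No adaptive randomized algorithm has a smaller exponent, even if it may also read single coordinates. A polynomial gap between samples and computation therefore appears exactly when $a<b$ (§3).
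- **Low-dimensional inputs.** Under the Orthogonal Vectors conjecture, the same exponent is a barrier for solvers that return dual potentials, already in polylogarithmic dimension (§4).

**Notation.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$ and $c(x,y)=\|x-y\|^2$. For probability measures on $\mathbb B$,
$$W_2^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi ,$$
where $\Pi(\mu,\nu)$ is the set of couplings. We write $\hat\alpha_m$ for the empirical measure of $m$ independent draws from $\alpha$, and $[m]=\{1,\dots,m\}$. The notation $\tilde O$ hides logarithmic factors. Constants $C$, and those implicit in $\lesssim$, may depend on fixed parameters but never on $d$ or $\epsilon$. Throughout,
$$\tau=2a-a^2/b .$$

## 1 Algorithm Overview

Fix $L\ge1$. A set is *$s$-clusterable* if, for every $r\in(0,1]$, it can be covered by at most $Lr^{-s}$ balls of radius $r$. Let $\mathcal P_s$ be the class of probability measures on $\mathbb B$ with $s$-clusterable support. The class $\mathcal P_\infty$ has no restriction. This is the clusterability assumption of Weed and Bach [2019] and Beugnot et al. [2021], imposed at every scale.

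An algorithm has three kinds of unit-cost *queries*:

1. Draw a point from $\mu$ or $\nu$ and receive a handle to it.
2. Ask for the distance between any two drawn points.
3. Ask for one coordinate of a drawn point.

It is *$\epsilon$-accurate* if, for all $d$, all $\mu\in\mathcal P_a$ and all $\nu\in\mathcal P_b$, it returns $W_2^2(\mu,\nu)\pm\epsilon$ with probability at least $2/3$. It may know $a$, $b$ and $L$.

Our estimator builds a tree of quantizations for each measure. Assigning every sample to an anchor would be too expensive, so each cell is subsampled before it is split. The number of points it keeps depends on the clusterability of the *other* measure. The two trees are then joined in a flow network that pairs fine cells of one measure only with coarse cells of the other.

> **Algorithm 1: approximation of $W_2^2(\mu,\nu)$**
>
> *Input:* samplers for $\mu$ and $\nu$; a depth $J$.
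>
> 1. Draw $n=\lceil 2^{aJ}\rceil$ points from each measure.
> 2. Run Algorithm 2 on $\hat\mu_n$ with caps $m_j^\mu=\min(n,\lceil2^{b(J-j)}\rceil)$, and on $\hat\nu_n$ with caps $m_j^\nu=\lceil2^{a(J-j)}\rceil$. Denote the anchors of their cells by $x_A$ and $y_B$.
> 3. Create a node $(A,B)$ for each $\mu$-cell $A$ and $\nu$-cell $B$ whose levels sum to $J$.
> 4. If $A$ has parent $A'$, add an uncapacitated arc $(A,B)\to(A',B')$ for each child $B'$ of $B$. Its cost is $c(x_A,y_B)-c(x_{A'},y_B)$.
> 5. For each leaf $A$, give $(A,\mathrm{root})$ a supply equal to the mass of $A$. For each leaf $B$, give $(\mathrm{root},B)$ a demand equal to the mass of $B$.
> 6. Return the minimum flow cost plus $\sum_{\text{leaves }B}\mathrm{mass}(B)\,c(x_{\mathrm{root}},y_B)$.

> **Algorithm 2: thin and quantize**
>
> *Input:* a weighted point cloud; caps $m_0,\dots,m_{J-1}$.
>
> The root, at level $0$, is the whole cloud, with any of its points as anchor. For $j=0,\dots,J-1$, process each cell of level $j$:
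>
> 1. If it has more than $m_j$ points, replace them by $m_j$ independent draws from its normalized measure. Share its mass equally among them.
> 2. While points remain, choose one as an anchor and draw an exponential radius with mean $2^{-j-1}$. Remove the remaining points within that radius of the anchor. They form a child cell.

**Theorem 1.** *Fix $2\le a\le b\le\infty$ with $a<\infty$, and $L\ge1$.*

*(i) For $\epsilon\in(0,1/2)$, Algorithm 1, with a suitable depth and work limit, is $\epsilon$-accurate. It uses $\tilde O(\epsilon^{-a})$ draws, $\tilde O(\epsilon^{-\tau})$ distance queries, no coordinate queries, and $\epsilon^{-\tau-o(1)}$ further arithmetic operations.*

*(ii) For every $\eta>0$ and all sufficiently small $\epsilon$, every $\epsilon$-accurate algorithm makes, in the worst case, at least $\epsilon^{-a+\eta}$ draws and at least $\epsilon^{-\tau+\eta}$ queries. The hard instances have $d$ polynomial in $1/\epsilon$.*

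**Remark.** Part (i) estimates $W_2$ itself within $\epsilon/W_2$. In part (ii), a gap between draws and queries requires large $d$, since $d$ queries reveal a sample completely. The model does not offer unit-cost hashing of a whole vector.

## 2 Theoretical analysis

### 2.1 Bounding bias

The error has two main sources, subsampling and the replacement of the cost matrix by a network. We measure the first in the following seminorm.

**Definition 1.** For compact $S\subseteq\mathbb B$, let $\mathcal F_S$ consist of the functions $f(x)=\min_{y\in S}\{c(x,y)-\psi(y)\}$ with $\psi$ continuous. Set
$$\|\alpha-\alpha'\|_S=\sup_{f\in\mathcal F_S}\Big|\int f\,d(\alpha-\alpha')\Big|.$$

By Kantorovich duality, every $\beta$ supported on $S$ satisfies
$$|W_2^2(\alpha,\beta)-W_2^2(\alpha',\beta)|\le\|\alpha-\alpha'\|_S.\tag{1}$$
The next lemma localizes the entropy argument of Hundrieser et al. [2022].

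**Lemma 2.** *Let $S\subseteq\mathbb B$ be compact and $s$-clusterable, with $2\le s<\infty$. Let $\alpha$ be a probability measure on $\mathbb B$.*

*(a) If $\alpha$ is supported within distance $R$ of some $x_0\in\mathbb B$, then $\mathbb E\|\alpha-\hat\alpha_m\|_S\lesssim R\,m^{-1/s}\log^2(2m)$.*

*(b) If $\alpha$ is supported on $S$, then $\mathbb E\|\alpha-\hat\alpha_m\|_{S'}\lesssim m^{-1/s}\log^2(2m)$ for every compact $S'\subseteq\mathbb B$.*

*Proof.* (a) Each $f\in\mathcal F_S$ can be written as
$$f(x)-f(x_0)=\|x\|^2-\|x_0\|^2+\min_{y\in S}\{\chi(y)-2\langle x-x_0,y\rangle\},\qquad \min_S\chi=0 .$$
This difference is bounded by $4R$ on the support of $\alpha$.

Cover $S$ by at most $Lr^{-s}$ balls of radius $r$, with centers $y_k\in\mathbb B$. Let $\chi_k$ be the minimum of $\chi$ on the $k$-th ball. Replacing the last term by $\min_k\{\chi_k-2\langle x-x_0,y_k\rangle\}$ changes it by at most $2Rr$. Clipping each $\chi_k$ at $4R$ does not change this minimum. Rounding each $\chi_k$ down to a multiple of $Rr$ changes it by at most $Rr$.

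The centered class therefore has a uniform $3Rr$-net of log-cardinality at most $Lr^{-s}\log(5/r)$. Symmetrization and Dudley's entropy bound [von Luxburg and Bousquet, 2004, Theorem 16] give, for every $r_0\in(0,1]$,
$$\mathbb E\|\alpha-\hat\alpha_m\|_S\lesssim R\Big(r_0+m^{-1/2}+m^{-1/2}\int_{r_0}^1\sqrt{r^{-s}\log(5/r)}\,dr\Big).$$
Take $r_0=m^{-1/s}$ and use $r^{-s/2}\le r_0^{1-s/2}/r$.

(b) Functions in $\mathcal F_{S'}$ are $4$-Lipschitz on $\mathbb B$. After centering, rounding their values at the $y_k$ gives a uniform $Cr$-net on $S$ of log-cardinality $\lesssim r^{-s}\log(C/r)$. Conclude as in (a). ∎

Set $\Lambda=\log(200nJ)$, so that $2\le\Lambda\lesssim J$. Let $\mathcal G$ be the event that no radius exceeds $\Lambda$ times its mean. At most $2nJ$ radii are drawn, so $\mathbb P(\mathcal G)\ge0.99$. On $\mathcal G$, each cell of level $j$ lies within $\Lambda2^{-j}$ of its anchor.

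Let $\tilde\mu$ and $\tilde\nu$ put the mass of each leaf on its anchor, and let $\mathrm{Est}$ be the output of Algorithm 1.

**Lemma 3.** *On $\mathcal G$, we have $|\mathrm{Est}-W_2^2(\tilde\mu,\tilde\nu)|\le4J\Lambda^22^{-J}$.*

*Proof.* Fix one leaf in each tree. Let $x_0,\dots,x_J$ and $y_0,\dots,y_J$ be the anchors along their root-to-leaf paths. Exactly one path in the network joins the corresponding source and sink. Including the term added in step 6, its cost is
$$\tilde c=c(x_0,y_J)+\sum_{i=1}^J\big[c(x_i,y_{J-i})-c(x_{i-1},y_{J-i})\big].$$
The same expression with $y_J$ in place of every $y_{J-i}$ telescopes to $c(x_J,y_J)$. Hence
$$|\tilde c-c(x_J,y_J)|=2\Big|\sum_{i=1}^J\langle x_i-x_{i-1},\,y_J-y_{J-i}\rangle\Big|\le4J\Lambda^22^{-J}.$$
The network is acyclic, so every feasible flow decomposes into source-to-sink paths and defines a coupling of the leaves. Conversely, every coupling defines a flow. Thus $\mathrm{Est}$ is the OT value for the cost $\tilde c$. ∎

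**Proposition 4.** $\ \mathbb E\big[\mathbf 1_{\mathcal G}\,|\mathrm{Est}-W_2^2(\mu,\nu)|\big]\lesssim J^42^{-J}$.

*Proof.* All intermediate measures are supported in $\mathcal X=\operatorname{supp}\mu$ or $\mathcal Y=\operatorname{supp}\nu$. By (1) and Lemma 3, it suffices to bound $\|\mu-\tilde\mu\|_{\mathcal Y}+\|\nu-\tilde\nu\|_{\mathcal X}$.

The initial sampling contributes $\lesssim J^22^{-J}$ in expectation. This follows from Lemma 2(b) for $\mu$ and Lemma 2(a) for $\nu$, both with $S=\mathcal X$.

A $\mu$-cell of level $j$ is thinned only if $m^\mu_j<n$, and then $m_j^\mu\ge2^{b(J-j)}$. Condition on the past, and suppose that the cell's radius is at most $\Lambda2^{-j}$. By Lemma 2(a) with $S=\mathcal Y$, its expected contribution is at most its mass times $C\Lambda2^{-j}2^{-(J-j)}J^2$. The same bound holds for $\nu$-cells, with $S=\mathcal X$. Summing over cells and levels gives $CJ^42^{-J}$.

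Finally, moving each leaf to its anchor contributes at most $4\Lambda2^{-J}$ per measure. ∎

### 2.2 Controlling the number of anchors

A small ball can be cut at many levels of a tree, so covering numbers do not immediately bound the number of cells. Exponential radii keep this fragmentation bounded.

**Lemma 5.** *If the input of Algorithm 2 lies in an $s$-clusterable set, the expected number of cells at level $j$ is at most $e^4L2^{sj}$.*

*Proof.* Fix a ball $U$ of radius $2^{-j}$, and consider the creation of the level-$i$ children of one cell, where $1\le i\le j$. Condition on a new radius reaching the nearest remaining point of $U$. By memorylessness, it reaches all remaining points of $U$ with probability at least $\exp(-2^{1+i-j})$. So the expected number of children meeting $U$ is at most $\exp(2^{1+i-j})$.

Thinning creates no new locations. The expected number of level-$j$ cells meeting $U$ is therefore at most $\prod_{i\le j}\exp(2^{1+i-j})\le e^4$. Sum over a cover. ∎

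*Proof of Theorem 1(i).* Let $k_j^\mu,k_j^\nu\le n$ count the cells at level $j$. Up to a constant, the numbers of distance queries and of arcs are bounded by
$$\sum_{j=0}^{J-1}\big(m_j^\mu k_{j+1}^\mu+m_j^\nu k_{j+1}^\nu+k_{J-j}^\mu k_{j+1}^\nu\big).$$
The two trees are independent. By Lemma 5, each product has expectation at most a constant times
$$\max_{0\le j\le J}\;2^{a(J-j)}\min(2^{aJ},2^{bj})\le2^{\tau J}.\tag{2}$$
The inequality uses $\min(u,v)\le u^{1-a/b}v^{a/b}$. For $b=\infty$, read the minimum as $2^{aJ}$.

Minimum-cost flow on $E$ arcs, with integer data bounded by $U$, can be solved with high probability in time $E^{1+o(1)}\log^2U$ [Chen et al., 2022]. Round the costs to multiples of $2^{-J}$. Round the masses to multiples of $2^{-J}/n$, preserving total mass. This adds an error $\lesssim J^32^{-J}$ on $\mathcal G$, by Lemma 3, and gives $\log U\lesssim J$.

Choose the least $J$ with $CJ^42^{-J}\le\epsilon$, for a large constant $C$. Stop if the number of queries or arcs exceeds a large multiple of $J2^{\tau J}$. Proposition 4 and Markov's inequality give success probability at least $2/3$, and $2^J=\tilde O(1/\epsilon)$. ∎

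**Intuition on the exponent.** A detail of size $r$ in $\mu$ and a detail of size $\rho$ in $\nu$ interact only if $r\rho\gtrsim\epsilon$. The sample from $\nu$ can already have $n$ distinct clusters at scale $\rho=n^{-1/b}$. These must be compared with the $n^{1-a/b}$ clusters of $\mu$ at scale $\epsilon/\rho$, which is where (2) peaks.

## 3 Lower bound

One might hope to estimate the value by making these comparisons for only a few samples. To rule this out, we build a matching problem whose value changes substantially with a hidden bit, although no small part of the instance reveals that bit. We then embed the problem so that reading each part takes many queries.

Since $\mathcal P_b\subseteq\mathcal P_\infty$, it suffices to treat finite $b$. Fix a small $\gamma>0$ and an integer $K$ with $(6K)^\gamma\ge486$. Put
$$k=24K,\qquad l=12K\cdot4^k,\qquad g=\binom{2l}{l}.$$
These are constants. The growing parameter is an integer $D$, and $N=g(6K)^D$.

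### 3.1 Hiding a bit

**Definition 2 (Encoding a block).** A *block* consists of $g$ bits $o_A$, indexed by the $l$-subsets $A$ of $[2l]$. To encode it, draw a uniform *key* $i\in[2l]$. For every $S\subseteq[2l]$ with $|S|\in\{l-1,l,l+1\}$, store two bits $p_S$ and $u_S$:

- $p_S=\mathbf 1[i\in S]$;
- the bits $u_S$ with $|S|\ne l$ are independent and uniform;
- $u_A=o_A\oplus u_{A\triangle\{i\}}$ when $|A|=l$.

Pad with zeros to obtain a *codeword* of $6g$ bits. We call the positions of $u_A$ and $u_{A\triangle\{i\}}$ *partners*. Partner pairs are disjoint.

Given $\theta\in\{0,1\}$, let $z^0$ consist of $K^D$ blocks with all bits equal to $\theta$. To obtain $z^{j+1}$, encode the blocks of $z^j$ independently, apply a fixed permutation to the resulting bits, and regroup them into blocks. The final string $z=z^D$ has length $N$.

Each permutation defines a bipartite multigraph between codewords and new blocks, with one edge per bit. We choose it so that, for a constant $\beta=\beta(g)\in(0,1)$,
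$$\text{every set of } v\le\beta K^D \text{ vertices spans at most } 3v/2 \text{ edges.}\tag{3}$$
A uniform permutation has this property with positive probability. Indeed, with $G\ge K^D$ codewords, the probability that some set of size $v$ violates it is at most
$$\binom{7G}{v}\,2^{6gv}\Big(\frac{v}{6G}\Big)^{3v/2}\le\big(C_g\sqrt{v/G}\big)^v\le4^{-v}$$
once $\beta$ is small enough.

**Proposition 6.** *Let $Q=\lfloor\beta K^D/5\rfloor$, so that $Q\gtrsim N^{1-\gamma}$ for large $D$. If a randomized adaptive algorithm reads at most $Q$ bits of $z$, its output laws under $\theta=0$ and $\theta=1$ are within $2^{-D}$ in total variation.*

*Proof.* Call the algorithm $\mathcal A_D$, and assume that it never repeats a read. We define an algorithm $\mathcal A_j$ on $z^j$ by simulating $\mathcal A_{j+1}$.

It draws the keys itself, which determines the bits $p_S$. It answers a read of $u_S$ with a fresh random bit, unless the partner has already been read. In that case it reads the relevant $o_A$ and answers consistently. The keys and answers have exactly their true joint law, and $\mathcal A_j$ reads at most $Q$ bits.

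Let $H_j$ be the number of blocks that $\mathcal A_j$ touches. We claim that
$$\mathbb EH_j\le\mathbb EH_{j+1}/(2K).\tag{4}$$

Let $S_2$ count the codewords in which $\mathcal A_{j+1}$ reads at least two bits, and write $H=H_{j+1}\le Q$. If $S_2>3H$, then $3H+1$ of these codewords and the $H$ touched blocks violate (3). So $S_2\le3H$. Applying (3) again, these codewords receive at most $6H$ reads in total. At most $6H/k$ of them receive more than $k$ reads.

Now fix one codeword. Condition on $z^j$, on all other codewords, and on the coins of $\mathcal A_{j+1}$. The reads inside this codeword then follow a deterministic binary decision tree. Its first $k$ levels involve fewer than $2^k$ positions, and two given positions are partners for at most one key. Therefore
$$\mathbb P(\text{partners among the first $k$ reads})\le\binom{2^k}{2}\frac1{2l}\le\frac{4^k}{4l}.$$
Whether a second read occurs is determined by the first answer, and each possible answer has probability at least $1/4$. So the probability of a second read is either $0$ or at least $1/4$. In both cases,
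$$\mathbb P(\text{partners among the first $k$ reads})\le\frac{4^k}{l}\,\mathbb P(\text{at least two reads}).$$

The algorithm $\mathcal A_j$ touches a block only if two partners in its codeword are read. Summing over codewords gives
$$\mathbb EH_j\le\frac6k\,\mathbb EH+\frac{4^k}{l}\,\mathbb ES_2\le\Big(\frac1{4K}+\frac1{4K}\Big)\mathbb EH,$$
which is (4). Hence $\mathcal A_0$ reads a bit with probability at most $Q(2K)^{-D}\le2^{-D}$. Until it does, its run does not depend on $\theta$. ∎

### 3.2 Recovering the bit by matching

For a bipartite graph with vertex weights $\omega\ge0$, let $\mathrm{val}$ be the maximum of $\sum_ef_e$ over $f\ge0$ subject to $\sum_{e\ni v}f_e\le\omega(v)$ at every vertex $v$.

**Proposition 7.** *There is a fixed bipartite graph with $O(N)$ vertices, maximum degree at most $\Delta=l+3$, and weights in $[0,1]$, with the following properties.*

- *Each bit of $z$ has two literal vertices on the left side, one for each value. The true literal has weight $1$ and the false literal has weight $0$. No other weight depends on $z$.*
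- *For every possible encoding $z$ of $\theta$, we have $\mathrm{val}=V_0+\theta N\,486^{-D}$, where $V_0$ is fixed. The gap is at least $N^{1-\gamma}$.*
- *Some vertex cover has weight $\mathrm{val}$.*

*Proof.* We decode a codeword with four layers of NOR gates. A NOR gate is true exactly when all its inputs are false. Layer $0$ holds both literals of every bit. Copy the literals to layers $1$ and $2$, each copy being the NOR of the opposite literal in the preceding layer.

Below, $|A|=l$, $|B|=l\pm1$, $\sigma=\pm1$ and $v,v',w\in\{0,1\}$. The statement $[|S\triangle\{i\}|\ne |S|\pm1]$ is a literal of $p_S$. Layers $1$ to $4$ contain, respectively,
$$\begin{aligned}
P_{B,v}&=\mathrm{NOR}\big([|B\triangle\{i\}|\ne l],\ [u_B\ne v]\big),\\
R_{A,\sigma,v}&=\mathrm{NOR}\big([|A\triangle\{i\}|\ne l+\sigma],\ \{P_{B,v}:|B|=l+\sigma,\ |A\triangle B|=1\}\big),\\
T_{A,v,v'}&=\mathrm{NOR}\big(R_{A,1,v},\ R_{A,-1,v},\ [u_A\ne v']\big),\\
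[o_A=w]&=\mathrm{NOR}\big(\{T_{A,v,v'}:v\oplus v'\ne w\}\big).
\end{aligned}$$

Suppose that $|A\triangle\{i\}|=l+\sigma$. Among the sets $B$ feeding $R_{A,\sigma,v}$, only $B=A\triangle\{i\}$ satisfies $|B\triangle\{i\}|=l$. So $R_{A,\sigma,v}$ is true exactly when $u_{A\triangle\{i\}}\ne v$, while $R_{A,-\sigma,v}$ is false. It follows that $T_{A,v,v'}$ is true exactly when $(u_{A\triangle\{i\}},u_A)=(v,v')$, and the outputs are correct. Exactly $g$ gates in each of the four displayed families are true.

Each false gate chooses a true input as its *witness*, and an $R$-gate chooses its first input whenever possible. Then $P_{B,v}$ can be chosen only by the single $R$-gate with $A=B\triangle\{i\}$. Every other vertex feeds at most three gates. So each vertex is chosen at most three times, however large $l$ is.

Stack these decoders to obtain a circuit of depth $4D$ that computes $z^0$ from $z$. In the last layer, keep only the gates $[o_A=0]$. Our graph is this circuit, with the even layers on the left. Give every gate in layer $j\ge1$ the weight $3^{-j}$.

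No edge joins two true vertices, so the false vertices form a vertex cover and their total weight bounds $\mathrm{val}$ from above. Conversely, place the weight of each false gate on the edge to its witness. A true vertex in layer $j$ receives at most $3\cdot3^{-j-1}$, so this assignment is feasible. Hence $\mathrm{val}$ equals the weight of the false vertices.

This weight is fixed in every layer except the last, where it equals $\theta gK^D3^{-4D}=\theta N\,486^{-D}$. ∎

### 3.3 Embedding in clusterable measures

Fix a large integer $q$, and set
$$M=\big\lceil N^{a/(b(q+1))}\big\rceil,\qquad m=N/M^q .$$
Then
$$M\le2N^{1/q},\qquad N\le M^{(q+1)b/a},\qquad m\gtrsim\max\big(N^{1-a/b},N^{1/(q+1)}\big).\tag{5}$$

**Addresses.** Give each vertex an independent uniform address $e(\cdot)\in[M]^q$, except that the two literals of an input bit share one address. Replace each edge $xy$, with $x$ on the left, by a path
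$$x,\ y_1,\ x_1,\ \dots,\ y_q,\ x_q,\ y .$$
The new vertices have weight $1$. The address of $x_j$ takes its first $j$ digits from $e(y)$ and the rest from $e(x)$. The neighbors of any right vertex now have at most two distinct addresses, which differ in one digit.

Subdivision increases $\mathrm{val}$ by exactly $q$ per original edge. In one direction, replace a flow $f$ on the edge by $f,1-f,f,\dots,f$ along the path. In the other, extend the vertex cover of Proposition 7 by all the $x_j$ if it contains $x$, and by all the $y_j$ otherwise.

For large $N$ we can fix the addresses so that each is carried by at most $Cm$ left vertices and by at least $m/2$ input bits. To see this, merge each pair of literals and split the original edges into $O(\Delta)$ matchings. For one matching and one $j$, the addresses $e(x_j)$ are independent and uniform, as are the original addresses. Chernoff's bound and a union bound apply, since $m$ grows polynomially in $N$.

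**Labels.** Number the left vertices at each address consecutively, giving the literals of the $\iota$-th input bit at that address the numbers $2\iota-1$ and $2\iota$. Define the label
$$h(x)=\Big(\text{number of }x,\ \sum_je_j(x)\bmod M\Big).$$
There are at most $CmM$ labels. For a right vertex $y$, let $H(y)$ be the set of labels of its neighbors, and let $E_j(y)$ be the set of their $j$-th digits. Then
$$x\text{ is adjacent to }y\iff h(x)\in H(y)\ \text{ and }\ e_j(x)\in E_j(y)\text{ for all }j.\tag{6}$$
Indeed, $\prod_jE_j(y)$ contains at most two addresses, and their digit sums differ modulo $M$. So a label identifies at most one vertex with an address in this set.

**Points.** For a small constant $\kappa>0$ and $0\le j\le q$, put
$$r_j=\kappa(mM^{j+1})^{-1/a},\qquad\rho_j=\kappa M^{-(q+2-j)/a},\qquad t=r_j\rho_j=\kappa^2(NM^3)^{-1/a}.$$
Writing $\mathbf 1_S$ for an indicator vector, map the vertices to
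$$\begin{aligned}
\mathbf x&=\big(r_0(1,\mathbf 1_{\{h(x)\}}),\ r_1\mathbf 1_{\{e_1(x)\}},\dots,r_q\mathbf 1_{\{e_q(x)\}}\big),\\
\mathbf y&=\big(\rho_0(-q,\mathbf 1_{H(y)}),\ \rho_1\mathbf 1_{E_1(y)},\dots,\rho_q\mathbf 1_{E_q(y)}\big).
\end{aligned}$$
We call the displayed components parts $0,\dots,q$. By (6), $\langle\mathbf x,\mathbf y\rangle=t$ for adjacent vertices, and $\langle\mathbf x,\mathbf y\rangle\in[-qt,0]$ otherwise.

Let $Z\lesssim N$ be the total weight of both sides. Let $\mu_z$ give mass $\omega(x)/Z$ to each $\mathbf x$, and let $\nu$ give mass $\omega(y)/Z$ to each $\mathbf y$. Both measures put their remaining mass at the origin.

**Proposition 8.** *For small enough $\kappa$, we have $\mu_z\in\mathcal P_a$ and $\nu\in\mathcal P_b$. Moreover, $W_2^2(\mu_z,\nu)$ depends only on $\theta$, and its two values differ by $\gtrsim tN^{-\gamma}$.*

*Proof.* Choose $C_0$, independent of $\kappa$, so that parts $j,\dots,q$ of any $\mathbf x$ together have norm at most $C_0r_j$, and parts $0,\dots,j$ of any $\mathbf y$ together have norm at most $C_0\rho_j$. For small $\kappa$, all points lie in $\mathbb B$.

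If $r\ge C_0r_0$, one ball of radius $r$ covers $\operatorname{supp}\mu_z$. Otherwise let $j$ be the largest index with $r<C_0r_j$. Points that agree in parts $0,\dots,j$ lie in one ball of radius $r$. The number of balls needed is at most
$$CmM^{j+1}\le C(\kappa C_0)^ar^{-a}\le r^{-a}.$$

If $r\ge C_0\rho_q$, one ball covers $\operatorname{supp}\nu$. Otherwise let $j$ be the smallest index with $r<C_0\rho_j$. Suppose first that $j\ge1$. At most one of the sets $E_1(y),\dots,E_q(y)$ has two elements, so parts $j,\dots,q$ take at most
$$CM^{q+2-j}\le C(\kappa C_0)^ar^{-a}\le r^{-b}$$
values, and each value needs one ball. If $j=0$, use one ball per point. By (5), their number is at most $CN\le CM^{(q+2)b/a}\le C(\kappa C_0)^br^{-b}\le r^{-b}$.

Restricting a coupling to adjacent pairs and multiplying by $Z$ gives a feasible $f$. All other pairs have nonpositive inner product. Conversely, any feasible $f$ extends to a coupling by pairing leftover mass with the origin, where each measure has as much mass as the whole opposite side. Therefore
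$$W_2^2(\mu_z,\nu)=\int\|x\|^2d\mu_z+\int\|y\|^2d\nu-\frac{2t\,\mathrm{val}}{Z}.$$
All points $\mathbf x$ have the same norm, so the moments do not depend on $z$. Proposition 7 gives the gap. ∎

### 3.4 Counting queries

**Lemma 9.** *An algorithm making at most $T$ queries to $(\mu_z,\nu)$ can be simulated exactly by reading at most $16\Delta T/m$ bits of $z$ in expectation.*

*Proof.* The true input literals have total weight $N$, whatever $z$ is. So every draw can be generated without reading $z$, except a draw of an input literal.

For such a draw, the simulator chooses a uniform input bit, announces its address, and keeps its rank $\iota$ at that address hidden. Given the addresses, the ranks of different draws are independent, and each is uniform on at least $m/2$ values. Only the label of a hidden sample is unknown. To *expose* the sample, the simulator announces its rank and reads the corresponding bit of $z$.

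Each query reduces to at most $\Delta$ equality tests on ranks:

- For the distance from a hidden sample to a known point, test the ranks corresponding to the at most $\Delta$ labels present in that point.
- For a label coordinate of a hidden sample, test the one corresponding rank.
- For the distance between two hidden samples, test whether their ranks are equal.

If all tests are negative, the announced information determines the answer. If a test is positive, expose the samples involved and answer exactly. Also expose any sample once it has taken part in at least $m/4$ tests.

Consider a hidden sample just before a test. Condition on $z$, on the history, and on all other ranks. Each earlier test involving this sample excluded at most one value, and the history places no other constraint on its rank. The rank is therefore uniform on at least $m/4$ values, and the test is positive with probability at most $4/m$.

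There are at most $\Delta T$ tests, each involving at most two samples. Positive tests cause at most $8\Delta T/m$ exposures in expectation. The limit of $m/4$ tests causes at most $8\Delta T/m$ more. ∎

*Proof of Theorem 1(ii).* By (5) and Proposition 8, the two values of $W_2^2$ differ by at least $C^{-1}N^{-\lambda}$, where
$$\lambda=\frac1a+\frac3{aq}+\gamma .$$
Given a small $\epsilon$, take the largest $D$ for which this bound exceeds $2\epsilon$. Then $N\asymp\epsilon^{-1/\lambda}$, and an $\epsilon$-accurate algorithm identifies $\theta$ with probability at least $2/3$.

Suppose that it makes at most $mQ/(200\Delta)$ queries. Simulate it with Lemma 9, stopping before the number of reads exceeds $Q$. By Markov's inequality, the simulation is stopped with probability at most $0.08$. It therefore identifies either value of $\theta$ with probability at least $0.58$, which contradicts Proposition 6 for large $D$. So the number of queries is
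$$\gtrsim mQ\gtrsim N^{2-a/b-\gamma}.$$

Exposing every sample immediately shows in the same way that more than $Q\gtrsim N^{1-\gamma}$ draws are needed. Taking $q$ large and $\gamma$ small proves both bounds. The dimension is $O(mM)$, which is polynomial in $1/\epsilon$. ∎

**Remark (other exponents).** The lower bound holds for estimating $W_p$, for every fixed $p\ge1$, even when $W_p\ge1/2$. Append the coordinates $(\sqrt{1/4-\|x\|^2},0)$ to the points of $\mu_z$ and $(0,\sqrt{1/4-\|y\|^2})$ to those of $\nu$. These lifts are $2$-Lipschitz near the origin, so decreasing $\kappa$ preserves the covering bounds. The simulation is unchanged. The $p$-th power of the distance becomes $2^{-p/2}(1-2p\langle x,y\rangle)+O(t^2)$, and $t^2=o(tN^{-\gamma})$ when $\gamma<1/a$.

## 4 Solvers with access to coordinates

Query bounds cannot show a gap once entire vectors are cheap to read. We do not prove a lower bound for value estimation in that regime. The exponent $\tau$ does reappear, conditionally, for solvers that certify their answer.

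We use the following form of the Orthogonal Vectors (OV) conjecture. Given two sets of $n$ vectors in $\{0,1\}^{\ell}$, with $\ell=\lceil\log^2n\rceil$, no randomized algorithm decides in time $O(n^{2-\delta})$, for any $\delta>0$, whether a vector of one set is orthogonal to a vector of the other. This follows from the randomized strong exponential time hypothesis [Williams, 2005].

**Proposition 10.** *Assume the OV conjecture, and let $2\le a<b<\infty$ and $\eta>0$. Consider weighted clouds $\mu\in\mathcal P_a$ and $\nu\in\mathcal P_b$, with at most $n+1$ points each, in dimension $O(\log^2n)$. No algorithm finds feasible dual potentials with value within $\epsilon=n^{-1/a}$ of $W_2^2(\mu,\nu)$, on all such inputs, in time $O(n^{2-a/b-\eta})$.*

*Proof.* We may assume $\eta<1-a/b$. Split the first set of an OV instance into groups of at most $m=\lceil n^{1-a/b-\eta/2}\rceil$ vectors. For $u$ in one group and $v$ in the second set, put $x_u=r(1,-u)$ and $y_v=\rho(1,v)$, where
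$$r=\frac{(m+1)^{-1/a}}{\sqrt{\ell+1}},\qquad\rho=\frac{(n+1)^{-1/b}}{\sqrt{\ell+1}}.$$
Each measure has mass $1/2$ at the origin and spreads the rest uniformly over its points. Covering by one ball, or by one ball per point, shows that $\mu\in\mathcal P_a$ and $\nu\in\mathcal P_b$. The inner product $\langle x_u,y_v\rangle$ equals $r\rho$ for an orthogonal pair and is nonpositive otherwise.

Rewrite the returned potentials as functions with $\phi(x)+\psi(y)\ge\langle x,y\rangle$. Their value $V=\int\phi\,d\mu+\int\psi\,d\nu$ exceeds $\max_\pi\int\langle x,y\rangle\,d\pi$ by at most $\epsilon$. So if $V>\epsilon$, an orthogonal pair exists.

Otherwise, consider the nonnegative numbers $\phi(x_u)+\psi(0)$ and $\psi(y_v)+\phi(0)$. Their two averages sum to $2V\le2\epsilon$. Every orthogonal pair has an endpoint whose number is at least $r\rho/2$. Such vectors form a fraction at most $4\epsilon/(r\rho)=\tilde O(n^{-\eta/(2a)})$ of each side. Check them by brute force, in the spirit of Rohatgi [2019].

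Over all groups, the time is $\tilde O(n^{2-\eta/2}+n^{2-\eta/(2a)})$, which contradicts the conjecture. For a randomized solver, take a majority over $O(\log n)$ runs per group. ∎

## 5 Conclusion

For $2\le a\le b$ and unrestricted ambient dimension, the best worst-case error for $W_2^2$ with $T$ queries is $T^{-1/(2a-a^2/b)+o(1)}$. Recursive quantization attains it. When both measures have the same exponent, quantization removes the polynomial gap between sampling and solving. When the exponents differ, no algorithm in this model removes it.

The running time relies on an asymptotically fast flow solver, and we have not tested the method experimentally. Open questions include the case $a<2$, adaptation to unknown $a$ and $b$, and the hardness of estimating the value alone in polylogarithmic dimension.
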